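# Merging, Then Ensembling, in Multi-Study Prediction: An Implicit Random Effects Model That Attains the Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor can be trained on heterogeneous studies by merging them or by ensembling study-specific fits, and existing theory locates the level of heterogeneity at which the better choice switches. Both choices can be arbitrarily far from optimal. We study the learner that fits least squares to every merged set of $m$ studies and averages the fits. Although it never models heterogeneity, we prove that it is asymptotically the linear mixed effects estimator, with a random effects covariance determined by $m$. For high-dimensional, orthogonally invariant designs we derive its exact limiting risk for any number of studies. As that number grows, each $m$ is minimax among all procedures at an explicit level of heterogeneity. A data-driven combination over $m$ is asymptotically minimax at every level, without estimating any variance component. The random effects may have any correlation structure. A finite-sample bound extends the equivalence to non-Gaussian designs with covariate shift and unequal study sizes.

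## Introduction

Prediction rules are increasingly trained on several studies in which the relationship between predictors and outcome is similar but not identical. Two strategies require only a learner designed for a single dataset. Merging applies the learner once to the pooled observations. Multi-study ensembling (Patil and Parmigiani, 2018) applies it to each study and averages the predictions.

Guan, Parmigiani and Patil (2019) compared these strategies for least squares and ridge regression under random effects. They derived a transition point in the level of heterogeneity, with merging better below it and ensembling better above it. Shyr et al. (2022) obtained analogous results for boosting. When all studies share the same coefficients, Dobriban and Sheng (2021) quantified the loss from averaging least squares fits, and Ramchandran and Mukherjee (2021, 2026) treated covariate shift. These comparisons leave open whether merging and averaging can recover the accuracy of a mixed effects model. Guan et al. noted that this happens with one predictor and suggested that it might hold approximately in general. The obstacle is that the mixed effects estimator weights each study by a matrix, whereas an ensemble uses scalars.

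Intermediate strategies have been used in practice. The study strap of Loewinger et al. (2022) ensembles learners trained on resampled mixtures of studies and includes both extremes. The learner we analyze is a simple relative of it, namely subagging (Bühlmann and Yu, 2002) with whole studies as the sampling units. Resampling is known to reproduce other estimators in some settings. Subsampling features or observations acts as a ridge penalty (LeJeune et al., 2020; Patil et al., 2023; Du and Patil, 2024). Sampling one observation per cluster acts as inverse cluster size weighting (Williamson et al., 2003). To our knowledge, no equivalence with a random coefficient model has been established.

In this paper, we show that merging $m$ studies at a time and then ensembling reproduces the matrix weights of a mixed effects model. We compute the exact limiting risk and show that the single transition point becomes a sequence of transition points, one for each $m$. We then prove that an ensemble of merged least squares fits attains the minimax risk over all procedures, with the exact constant and without knowledge of the heterogeneity. Finally, we bound the error of the equivalence for general designs.

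## Problem Definition

### General Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a $P\times P$ matrix $B$, let $\overline{\rm tr}(B)={\rm tr}(B)/P$. A scalar added to a matrix means that multiple of the identity. Let $\langle u,u'\rangle_\Sigma=u^T\Sigma u'$, with norm $\|\cdot\|_\Sigma$.

### Data Generating Model

There are $K$ independent, identically distributed studies with $P$ predictors. Study $k$ has a random design $X_k\in\mathbb R^{N_k\times P}$ and outcomes
$$Y_k=X_k(\beta+\gamma_k)+\epsilon_k. \tag{1}$$
The random effect $\gamma_k$ is independent of $(X_k,\epsilon_k)$, with mean zero and covariance $G$. Given $X_k$, the errors have mean zero and covariance $\sigma^2I$, where $\sigma^2>0$. Normality is not assumed. The matrix $G$ is any positive semidefinite matrix, so the random effects may be correlated, have unequal variances, or involve an unknown subset of the predictors.

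### Prediction Models

For a set $S$ of studies, the merged least squares estimator is
$$\hat\beta_S=\Big(\sum_{k\in S}X_k^TX_k\Big)^{-1}\sum_{k\in S}X_k^TY_k .$$
The *$m$-merged ensemble* is
$$\hat\beta_{(m)}=\binom Km^{-1}\sum_{|S|=m}\hat\beta_S .$$
Thus $m=1$ is equally weighted ensembling and $m=K$ is merging. Individual studies may have fewer than $P$ observations when $m\ge2$.

The mixed effects estimator with working covariance $G'$ is
$$\hat\beta_{mix}(G')=\Big(\sum_kX_k^TV_k^{-1}X_k\Big)^{-1}\sum_kX_k^TV_k^{-1}Y_k,\qquad V_k=X_kG'X_k^T+\sigma^2I.$$

### Performance Metric

Consider an individual from a new study whose predictor vector has second moment matrix $\Sigma\succ0$. The mean squared prediction error of $\hat\beta$ is $\sigma^2+h+\mathcal R(\hat\beta)$, where
$$h={\rm tr}(G\Sigma),\qquad \mathcal R(\hat\beta)=E\|\hat\beta-\beta\|_\Sigma^2 .$$
We call $h$ the heterogeneity and $\mathcal R$ the risk. For $\Sigma=I$, $h/P$ is the heterogeneity measure of Guan et al.

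The minimax risk $\mathcal R^*(h)$ is the infimum over all estimators of the supremum of $\mathcal R$. The supremum is over all $\beta$ and all distributions of effects and errors in (1) with ${\rm tr}(G\Sigma)\le h$. The estimators may use the study labels and may know $h$, $\sigma^2$ and $\Sigma$. Nonlinear prediction rules cannot do better, because projecting a rule onto the linear functions of the predictors does not increase its error.

## Results

### Overview

Theorem 1 gives the risk of $\hat\beta_{(m)}$ and its equivalence to a mixed effects estimator. Theorem 2 gives the adaptive minimax ensemble. Both use the following assumption, which Theorem 3 removes. All proofs are in Appendix A.

**Assumption 1.** Let $R_k=\Sigma^{-1/2}X_k^TX_k\Sigma^{-1/2}/P$. As $P\to\infty$:

1. $OR_kO^T$ has the same distribution as $R_k$ for every orthogonal $O$.
2. The eigenvalue distribution of $R_k$ converges weakly in probability to a nonrandom, compactly supported $\nu\neq\delta_0$.
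3. Let $m_0$ be the smallest integer with $m_0\,\nu\{(0,\infty)\}>1$. Every moment of $\|R_1\|$ and of $\|(R_1+\dots+R_{m_0})^{-1}\|$ has a finite limit superior.

The assumption holds for independent $N(0,\Sigma)$ rows with $N_k$ proportional to $P$. It also holds when $R_k$ has uniformly random eigenvectors and a convergent spectrum bounded away from zero and infinity. The second case describes studies that are informative in different directions.

We use the following notation:
$$G_h=\frac hP\Sigma^{-1},\qquad d(h)=\int\frac{hr}{hr+\sigma^2}\,d\nu(r),\qquad \rho^*(h)=\Big\{\int\frac{r}{hr+\sigma^2}\,d\nu(r)\Big\}^{-1}.$$
For $h>0$ we have $\rho^*(h)=h/d(h)$. The quantity $d(h)$ is the reliability of one study: the fraction of the variance of $\gamma_k$ explained by its best linear predictor when $G=G_h$ and $\beta$ is known.

For $m\ge m_0$, let $h_m$ be the unique solution of
$$d(h_m)=1/m. \tag{2}$$
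Let $\omega_m=\sigma^2/h_m$ and $\psi_m(r)=m/(r+\omega_m)$, and define
$$\rho_m(h)=\int\psi_m(r)^2(hr^2+\sigma^2r)\,d\nu(r),\qquad v_m=\int\Big\{\frac{r\psi_m(r)-1}{m-1}\Big\}^2d\nu(r).$$

The first result identifies the benchmark.

**Proposition 1.** *Under Assumption 1, $\hat\beta_{mix}(G_h)$ is minimax for $K\ge m_0$ and all large $P$. Moreover, $K\mathcal R^*(h)\ge\rho^*(h)-o(1)$ uniformly in $K$. For fixed $K$, $K\mathcal R^*(h)$ converges to the solution $\rho$ of*
$$\int\frac{\rho r}{\rho r+(K-1)(hr+\sigma^2)}\,d\nu(r)=\frac1K .$$

### Main Results

**Theorem 1.** *Suppose Assumption 1 holds and fix $m\ge m_0$. Then $(m-1)v_m<1$. Let $J$ be the size of the intersection of two independent, uniformly chosen $(m-1)$-subsets of a set of size $K-1$, and define*
$$e_{m,K}=E\frac{v_mJ}{1-v_mJ}\le\frac{(m-1)^2v_m}{(K-1)\{1-(m-1)v_m\}} .$$
*The following hold as $P\to\infty$, uniformly in $K\ge m$, in $\beta$, and in $G$ with $h$ bounded.*

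1. *The risk satisfies $K\mathcal R(\hat\beta_{(m)})=\rho_m(h)(1+e_{m,K})+o(1)$.*
2. *The $m$-merged ensemble approximates the mixed effects estimator with covariance $G_{h_m}$:*
$$K\,E\|\hat\beta_{(m)}-\hat\beta_{mix}(G_{h_m})\|_\Sigma^2\le m\max(h,h_m)\,e_{m,K}+o(1).$$
3. *If $h=h_m$, then $\mathcal R(\hat\beta_{(m)})/\mathcal R^*(h)\le1+e_{m,K}+o(1)$.*

In the high-dimensional limit, the two estimators in part 2 have risks of order $1/K$, while their squared distance is $O(1/K^2)$. This holds whatever the true $G$ is. Part 3 says that an equally weighted average of least squares fits is within a factor $1+O(1/K)$ of the best possible procedure.

**Corollary 1.** *Each $\rho_m$ is an affine function of $h$ that lies above $\rho^*$ and touches it at $h_m$. For $h>0$, the choice $m=\lceil1/d(h)\rceil$ gives $\rho_m(h)\le\{1+d(h)\}\rho^*(h)$. If the support of $\nu$ contains two positive points, there are transition points $\tau_m\in(h_{m+1},h_m)$ such that $\rho_m(h)<\rho_{m+1}(h)$ if and only if $h>\tau_m$.*

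The loss between the levels $h_m$ can be removed by combining several values of $m$, and the combination can be learned from the fits. Fix $M\ge m_0$ and let $K\ge2M$. For $m_0\le m,m'\le M$, set
$$\hat C_{mm'}=K\Big\{\langle\hat\beta_{(m)},\hat\beta_{(m')}\rangle_\Sigma-\operatorname*{average}_{|S|=m,\ |S'|=m',\ S\cap S'=\emptyset}\langle\hat\beta_S,\hat\beta_{S'}\rangle_\Sigma\Big\}.$$
This is a rescaled version of the usual unbiased covariance estimator for U-statistics (Wang and Lindsay, 2014). Let $\hat w$ minimize $w^T\hat Cw+\|w\|^2/M$ subject to $\sum_mw_m=1$ and $\|w\|\le M$. Define
$$\hat\beta^M=\sum_{m=m_0}^M\hat w_m\hat\beta_{(m)} .$$
The weights may be negative. They use the test second moment matrix $\Sigma$, but not $G$, $h$ or $\sigma^2$.

**Theorem 2.** *Suppose Assumption 1 holds, $E\|\gamma_k\|_\Sigma^4$ is bounded, and the errors are independent given the design, with bounded fourth moments. For every $h\ge0$ and every sequence of parameters with ${\rm tr}(G\Sigma)=h$,*
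$$\lim_{M\to\infty}\ \lim_{K,P\to\infty}K\mathcal R(\hat\beta^M)=\rho^*(h)=\lim_{K,P\to\infty}K\mathcal R^*(h).$$
*No relation between the growth of $K$ and that of $P$ is needed.*

Theorem 2 extends to unequal studies. Suppose the studies fall into finitely many known groups, for example by size. Let group $t$ satisfy Assumption 1 with limit $\nu_t$ and contain a limiting fraction $p_t>0$ of the studies. Form the $m$-merged ensembles within each group and combine all of them, taking $\hat C$ block diagonal. The conclusion then holds with $\nu=\sum_tp_t\nu_t$.

The gain over both merging and ensembling is unbounded. Take $\sigma^2=1$ and $G=G_1$. Let the studies have a common deterministic spectrum, with $\nu$ putting masses $1/2$, $1/2-\delta$ and $\delta$ at $1$, $\delta$ and $1/\delta$, where $\delta\le1/4$. Let $P\to\infty$ and then $K\to\infty$.

- For ensembling, equal weights are optimal, and $K\mathcal R\to1+\int r^{-1}d\nu\ge1/(4\delta)$.
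- For merging, the limit of $K\mathcal R$ is at least $\int r^2d\nu/(\int r\,d\nu)^2\ge1/(4\delta)$.
- For $m=4$, the limit is at most $4$, because $d(1)\ge1/4$.

### Special Case: Gaussian Predictors

**Corollary 2.** *Suppose each study has $n$ independent $N(0,\Sigma)$ rows and $P/n\to c\in(0,\infty)$. For $m>\max(1,c)$,*
$$h_m=\frac{cm\sigma^2}{(m-1)(m-c)},\qquad v_m=\frac c{m^2-c},\qquad \rho_m(h)=h+\frac{c\{m^2\sigma^2+(m-1)^2h\}}{m^2-c},$$
$$\tau_m=\frac{c(2m+1)\sigma^2}{2m^2-1-c(2m-1)},\qquad \frac{\rho_m(h)}{\rho^*(h)}=1+\frac{c\{1-m\,d(h)\}^2}{m^2-c}.$$
*If $c<1$, the expressions for $\rho_m$ and $\tau_m$ also hold for ensembling ($m=1$).*

When $c<1$, merging and ensembling cross at $\tau=c\sigma^2/(1-c)$, and $\tau_1=3\tau$. With many studies, merging in pairs therefore beats ensembling until the heterogeneity is three times the original transition point.

Much of the gain is available with few studies. Table 1 evaluates the limits in Theorem 1 and Proposition 1 for $K=5$.

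**Table 1.** Limits of $K\mathcal R$ for $K=5$, $c=0.8$ and $\sigma^2=1$.

| Heterogeneity | Ensembling | Merging | $m=2$ | Minimax |
|---|---|---|---|---|
| $h=h_2=4/3$ | 5.33 | 3.30 | 2.89 | 2.82 |
| $h=\tau=4$ | 8.00 | 8.00 | 6.50 | 5.95 |

### General Designs

We now allow any distribution of $X_k$, including random study sizes. Let $3\le m\le K$, and set
$$B_j=\sum_{k\le j}X_k^TX_k,\qquad \Omega=E[B_{m-1}^{-1}].$$
Thus $\sigma^2\Omega$ is the covariance of a merged fit to $m-1$ homogeneous studies. After replacing each $X_k$ by $X_k\Omega^{1/2}$, define $H_k=X_k^T(I+X_kX_k^T)^{-1}X_k$ and
$$\kappa=\max_{j\in\{m-2,m-1\}}E\big[\max(\|B_j\|,\|B_j^{-1}\|)^6\big],\qquad \mu=\frac{m^2}P\sup_{\|A\|\le1}E\,{\rm tr}\{(H_1AH_2A^T)^2\}.$$
Here $\kappa$ measures the conditioning of the merged designs. The parameter $\mu$ measures how strongly two studies can align, in the spirit of the matrix alignment parameter of Tropp (2018).

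**Theorem 3.** *Suppose $\kappa<\infty$, $\kappa^2\mu\le1$ and $G=\sigma^2\Omega$. Let $\chi$ be the condition number of $\Omega^{1/2}\Sigma\Omega^{1/2}$. Then*
$$E\|\hat\beta_{(m)}-\hat\beta_{mix}(G)\|_\Sigma^2=\mathcal R(\hat\beta_{(m)})-\mathcal R(\hat\beta_{mix}(G))\le\chi\Big(2\kappa^2\mu+\frac{7\kappa m}K\Big)\mathcal R(\hat\beta_{mix}(G)).$$

**Corollary 3.** *Fix $L\ge1$ and let $\Sigma$ have condition number at most $L$. Suppose $X_k=\Phi_kU_k$, where, given a study-level latent variable:*

- *the size $N_k\in[n,Ln]$ is fixed, and $\Phi_k$ is a fixed square matrix with singular values in $[1/L,L]$;*
- *the rows $z$ of $U_k$ are independent, with $E\exp\{(u^Tz)^2/L^2\}\le2$ and $\Pr(|u^Tz|\le t)\le Lt$ for all unit vectors $u$ and all $t>0$.*

*There is a constant $C$, depending only on $L$, such that the following holds when $m,P\ge C$ and $(m-2)n\ge(1+1/L)P$. The eigenvalues of $mn\Omega$ lie in $[1/C,C]$, and for $G=\sigma^2\Omega$,*
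$$\mathcal R(\hat\beta_{(m)})\le\{1+C(1/m+m/K)\}\,\mathcal R(\hat\beta_{mix}(G)).$$

The latent variable allows the predictor distribution to change between studies, and $\Phi_k$ allows dependence within a study.

### Interpretation

In a merged fit, the other $m-1$ studies act on study $k$, on average, like a ridge penalty $\omega_m$ centered at $\beta$. For $\Sigma=I$, the average contribution of study $k$ to the error of the fit is then
$$(R_k+\omega_m)^{-1}X_k^T(Y_k-X_k\beta)/P .$$
This is the best linear predictor of $\gamma_k$ under $G_{h_m}$, and the mixed effects estimator is the value of $\beta$ at which these predictors sum to zero. Merging supplies the matrix weights, and ensembling removes the randomness due to the choice of partners. The leverages in a least squares fit sum to $P$, so each study receives $P/m$ degrees of freedom. This explains (2).

The proof also shows that the risk of $\hat\beta_S$ without heterogeneity tends to $(1-1/m)h_m$ for $|S|=m$. The variance of $m$ random effects around their own average is $(1-1/m)h$. The resulting rule is to *merge studies until the sampling error of the merged fit equals the heterogeneity among the merged studies, and then ensemble.*

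Geometrically, when $K$ is large, the scaled risk of merging is the tangent to the minimax curve $\rho^*$ at $h=0$. When $\nu$ is bounded away from zero, that of ensembling is its asymptote as $h\to\infty$. The original transition point is where these two lines meet. The $m$-merged ensembles supply tangents in between.

## Discussion

We have shown that merging and ensembling, used together, attain the minimax risk in a multi-study model in which either one alone can be arbitrarily inefficient. This gives a theoretical basis for intermediate schemes such as the study strap. It is not necessary to fit every subset. Averaging over $T$ randomly drawn subsets adds at most $\mathcal R(\hat\beta_S)/T$ to the risk of $\hat\beta_{(m)}$, so $T\gg K$ suffices for fixed $m$.

The results have several limitations. Exact minimax optimality uses orthogonal invariance and a growing number of studies, although Theorem 1 quantifies the loss for finite $K$. The implicit covariance is determined by the designs. Under Assumption 1 it is the least favorable covariance for a given $h$, and an analyst who knows more about $G$ can do better. For general designs, Theorem 3 gives efficiency at the implicit covariance only.

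Finally, our proofs concern least squares and a linear mean. The procedure applies to any learner, including those with no convenient mixed effects version. Whether it remains efficient for such learners is open.

## Appendix A: Calculations and Proofs

### Covariances

Until the proof of Theorem 3, we change coordinates so that $\Sigma=I$. The errors of $\hat\beta_S$, $\hat\beta_{(m)}$ and $\hat\beta_{mix}(G_{h'})$ all have the form $\sum_kT_k\xi_k$, where $\xi_k=R_k\gamma_k+X_k^T\epsilon_k/P$. Each $T_k$ is a function of $R_1,\dots,R_K$ that is equivariant under simultaneous orthogonal conjugation.

Given the designs, the $\xi_k$ are independent and centered, with covariances $R_kGR_k+\sigma^2R_k/P$. For two such families $T_k$ and $T_k'$, the matrix $E[R_kT_k'^TT_kR_k]$ commutes with every orthogonal matrix, so it is scalar. Therefore
$$E\Big\langle\sum_kT_k\xi_k,\sum_kT_k'\xi_k\Big\rangle=\sum_kE\,\overline{\rm tr}\{T_k(hR_k^2+\sigma^2R_k)T_k'^T\}. \tag{A1}$$
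In particular, risks and mean squared distances between these estimators depend on $G$ only through $h$. They are affine in $h$ with nonnegative coefficients.

### Expansion of a Merged Fit

Fix $m\ge m_0$ and write $\omega=\omega_m$, $v=v_m$ and $\theta=(m-1)v$. For $k\in S$ with $|S|=m$, let
$$H_k=R_k(R_k+\omega)^{-1},\quad A_k=\frac{mH_k-1}{m-1},\quad Q_S=\Big(\sum_{l\in S}R_l\Big)^{-1},\quad M_k^S=Q_S(R_k+\omega).$$
For a polynomial $\varphi$, put $\bar\varphi=\int\varphi\{r/(r+\omega)\}\,d\nu$. For a random matrix $B$, put $\|B\|_2^2=E\,\overline{\rm tr}(BB^T)$.

Under $\nu$, the variable $r/(r+\omega)$ takes values in $[0,1)$ and has mean $1/m$. Its variance is therefore strictly less than $(m-1)/m^2$, which gives $\theta<1$.

**Lemma 1.** *If $S$ and $S'$ have size $m$, contain $k$, and satisfy $|S\cap S'|=j$, then*
$$E\,\overline{\rm tr}\{M_k^S\varphi(H_k)\}\to\bar\varphi,\qquad E\,\overline{\rm tr}\{M_k^S\varphi(H_k)(M_k^{S'})^T\}\to\frac{\bar\varphi}{1-(j-1)v}.$$
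*Moreover, $\|E[M_k^S\mid R_k]-I\|_2\to0$.*

The last statement is a matrix form of free subordination (Biane, 1998). The proof uses an expansion in alternating products, as in Lehner (2001), which also gives the covariance of overlapping fits.

*Proof. Step 1: products.* We use asymptotic freeness of independent orthogonally invariant matrices with bounded norms and convergent spectra (Voiculescu, 1991; Collins and Śniady, 2006). It states that
$$\overline{\rm tr}\{\varphi_1(H_{l_1})\cdots\varphi_t(H_{l_t})\}\to0\quad\text{in probability}$$
whenever $t\ge1$, all $\bar\varphi_i=0$, and consecutive indices are distinct. Random spectra are covered by conditioning on them.

Call a sequence $w=(l_1,\dots,l_t)$ with consecutive entries distinct a word, and set $A_w=A_{l_1}\cdots A_{l_t}$. The empty word gives $I$. Each $A_l$ is a centered polynomial in $H_l$. For words $w,w'$ not ending in $k$, we claim that
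$$\overline{\rm tr}\{A_w\varphi(H_k)A_{w'}^T\}\to\bar\varphi\,v^{|w|}\,1\{w=w'\}\quad\text{in probability.} \tag{A2}$$
By freeness, $\varphi-\bar\varphi$ contributes zero, so it remains to treat $\overline{\rm tr}(A_wA_{w'}^T)$. This equals $1$ if both words are empty. It tends to zero by freeness if exactly one is empty or if their last entries differ. If both end in $l$, apply (A2) inductively to the shortened words, with $A_l^2$ in the middle. This proves the claim. The traces are bounded, so their moments converge too.

*Step 2: an exact linear system.* Drop $S$ from the notation and let $\omega'=\omega/(m-1)$. All sums are over $S$. Since $(R_l+\omega)A_l=R_l-\omega'$,
$$M_k+\sum_{l\ne k}M_lA_l=Q\Big\{R_k+\omega+\sum_{l\ne k}(R_l-\omega')\Big\}=I .$$
Let $W_k^{(t)}$ be $(-1)^t$ times the sum of $A_w$ over the $(m-1)^t$ words of length $t$ in $S$ that do not end in $k$. Then $W_k^{(t+1)}=-\sum_{l\ne k}W_l^{(t)}A_l$. Hence the remainders $D_k=M_k-\sum_{t<s}W_k^{(t)}$ satisfy
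$$D_k+\sum_{l\ne k}D_lA_l=W_k^{(s)}. \tag{A3}$$

*Step 3: the remainder.* Put $F_k=D_k(R_k+\omega)^{-1}$ and $T=\sum_lF_l(R_l-\omega')$. Since $\omega+\omega'=m\omega'$, equation (A3) reads
$$m\omega'F_k+T=W_k^{(s)}.$$
Multiply on the right by $R_k-\omega'$ and sum over $k$. This gives $TQ^{-1}=\sum_kW_k^{(s)}(R_k-\omega')$, so
$$D_k=\frac1{m\omega'}\Big\{W_k^{(s)}-\sum_lW_l^{(s)}(R_l-\omega')Q\Big\}(R_k+\omega).$$
Thus $\|D_k\|_F\le\Gamma\sum_l\|W_l^{(s)}\|_F$, where $\Gamma$ is a polynomial in $\|Q\|$ and the $\|R_l\|$ that does not depend on $s$.

By Assumption 1, $E\Gamma^4$ is eventually bounded. By (A2), $\|W_l^{(s)}\|_F^2/P\to\theta^s$ in mean square. The Cauchy–Schwarz inequality now gives
$$\limsup_{P\to\infty}\|D_k\|_2\le C\theta^{s/2},$$
with $C$ independent of $s$.

*Step 4: the limits.* Replace $M_k^S$ and $M_k^{S'}$ by their truncated expansions. By (A2), their $\|\cdot\|_2$ norms have limits at most $(1-\theta)^{-1/2}$. In the first trace of the lemma only the empty word contributes. In the second, only words with entries in $S\cap S'$ contribute, and there are $(j-1)^t$ of length $t$ not ending in $k$. The limit is therefore $\bar\varphi\sum_{t<s}\{(j-1)v\}^t$. Let $s\to\infty$ and use Step 3.

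When $j=1$, the matrices $M_k^S$ and $M_k^{S'}$ are independent and identically distributed given $R_k$. The two limits with $\varphi=1$ then give $\|E[M_k^S\mid R_k]-I\|_2^2\to1-2+1=0$. ∎

Since $Q_S=M_k^S(I-H_k)/\omega$, the lemma also gives
$$E\,\overline{\rm tr}(Q_S)\to(1-1/m)/\omega_m. \tag{A4}$$

### Proof of Proposition 1

Let $\tilde R_k=R_k(hR_k+\sigma^2)^{-1}$. When $G=G_h$, the risk of $\hat\beta_{mix}(G_h)$ is $E\,\overline{\rm tr}\{(\sum_k\tilde R_k)^{-1}\}$. By (A1), this is also its maximum risk over ${\rm tr}(G)\le h$.

Now take Gaussian effects and errors, $G=G_h$, and the prior $\beta\sim N(0,sI)$. The Bayes risk is $E\,{\rm tr}\{(P\sum_k\tilde R_k+1/s)^{-1}\}$, which increases to the same value as $s\to\infty$. This proves minimaxity.

By Jensen's inequality,
$$K\mathcal R^*(h)\ge1/E\,\overline{\rm tr}(\tilde R_1)\to\rho^*(h).$$

The $\tilde R_k$ satisfy Assumption 1 with the same $m_0$, because $\tilde R_k\succeq R_k/(h\|R_k\|+\sigma^2)$. Apply (A4) to them with $m=K$. This gives $K\mathcal R^*(h)\to(K-1)/\tilde\omega$, where $\int r/\{r+\tilde\omega(hr+\sigma^2)\}\,d\nu=1/K$. Substituting $\rho=(K-1)/\tilde\omega$ gives the stated equation. ∎

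### Proof of Theorem 1

We showed above that $\theta<1$. The bound on $e_{m,K}$ follows from $J\le m-1$ and $EJ=(m-1)^2/(K-1)$.

Let $\varphi(x)=hx^2+h_mx(1-x)$. Then $m^2\bar\varphi=\rho_m(h)$ and
$$Q_S(hR_k^2+\sigma^2R_k)Q_{S'}=M_k^S\varphi(H_k)(M_k^{S'})^T .$$
Write $z_j$ for the expected normalized trace of this matrix when $k\in S\cap S'$ and $|S\cap S'|=j$. It does not depend on $K$ and is affine in $h$.

For independent uniform $S$ and $S'$, the event $k\in S\cap S'$ has probability $m^2/K^2$. Given that event, $|S\cap S'|$ is distributed as $J+1$. By (A1),
$$K\mathcal R(\hat\beta_{(m)})=m^2E[z_{J+1}].$$
Applying Lemma 1 to $z_1,\dots,z_m$ proves part 1.

At $h=h_m$ we have $\rho_m(h_m)=mh_m=\rho^*(h_m)$. Part 3 then follows from Proposition 1.

For part 2, first let $G=G_{h_m}$. Given the designs, $\hat\beta_{(m)}$ is linear and unbiased, and $\hat\beta_{mix}(G)$ is the best linear unbiased estimator. Their mean squared distance therefore equals the difference of their risks, which is at most $\{mh_me_{m,K}+o(1)\}/K$. By (A1), the mean squared distance under any other $G$ is at most $\max(1,h/h_m)$ times as large. ∎

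### Proof of Theorem 2

Fix $M$, and write $b_S=\hat\beta_S-\beta$ and $b_{(m)}=\hat\beta_{(m)}-\beta$.

*Covariances.* Count overlaps as in the previous proof, now with $|S|=m$ and $|S'|=m'$. Given $k\in S\cap S'$, the intersection is $\{k\}$ with probability tending to one, and the terms from larger intersections are bounded. When the intersection is $\{k\}$, condition on $R_k$ and apply the last statement of Lemma 1 to both $S$ and $S'$. The middle factor
$$(R_k+\omega_m)^{-1}(hR_k^2+\sigma^2R_k)(R_k+\omega_{m'})^{-1}$$
has bounded norm, so
$$K\,E\langle b_{(m)},b_{(m')}\rangle\to C_{mm'}=\int\psi_m\psi_{m'}\,(hr^2+\sigma^2r)\,d\nu. \tag{A5}$$

*Fourth moments.* The noise in $b_S$ is the error vector multiplied by a matrix with squared Frobenius norm $\overline{\rm tr}(Q_S)$. The remaining part is $\sum_{k\in S}Q_SR_k\gamma_k$. Hence $E\|b_S\|^4$ is bounded. Also, $b_{(m)}$ is an average, over orderings of the studies, of means of $\lfloor K/m\rfloor$ independent copies of $b_S$. By Jensen's inequality, $K^2E\|b_{(m)}\|^4$ is bounded.

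*The estimated weights.* The terms involving $\beta$ cancel in $\hat C$. Let $p\le M^2/K$ be the probability that $S$ and $S'$ intersect. Let $a_1$ and $a_0$ be the averages of $\langle b_S,b_{S'}\rangle$ over intersecting and disjoint pairs. Then $\hat C_{mm'}=Kp(a_1-a_0)$. Since $Ea_0=0$, its expectation is the left side of (A5).

Both $a_0$ and $a_1$ are convex combinations of U-statistics of order at most $2M$ whose kernels have bounded second moments. Their variances are $O(1/K)$ (Hoeffding, 1948), so $\hat C\to C$ in probability.

The limiting objective $w^TCw+\|w\|^2/M$ is strictly convex on a compact convex set. Thus $\hat w$ converges in probability to its minimizer $w^M$. As $\hat w$ is bounded, the fourth moment bound gives $KE\|\sum_m(\hat w_m-w^M_m)b_{(m)}\|^2\to0$. Consequently, for every feasible $w$,
$$\lim_{K,P\to\infty}K\mathcal R(\hat\beta^M)=(w^M)^TCw^M\le w^TCw+\|w\|^2/M. \tag{A6}$$

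*Approximation.* If $\int r\psi\,d\nu=1$, the Cauchy–Schwarz inequality gives
$$\int\psi^2(hr^2+\sigma^2r)\,d\nu\ge\rho^*(h). \tag{A7}$$
Equality holds if and only if $\psi$ equals $\psi^*(r)=\rho^*(h)/(hr+\sigma^2)$ for $\nu$-almost every $r>0$. By (2), $\int r\psi_m\,d\nu=1$. Hence $w^TCw\ge\rho^*(h)$ whenever $\sum_mw_m=1$.

The span of the $\psi_m$ is dense in the continuous functions on the support of $\nu$. To see this, suppose a signed measure $\lambda$ on that support annihilates every $\psi_m$. The function $x\mapsto\int(1+xr)^{-1}d\lambda(r)$ is analytic near zero and vanishes at the points $1/\omega_m\to0$. All moments of $\lambda$ therefore vanish, so $\lambda=0$.

Choose finite combinations $\sum_mw_m\psi_m$ converging uniformly to $\psi^*$. Their coefficient sums tend to $\int r\psi^*d\nu=1$, so we may normalize them to sum to one. For each $\eta>0$ we obtain a finitely supported $w$ with $\sum_mw_m=1$ and $w^TCw\le\rho^*(h)+\eta$. This $w$ is feasible for all large $M$, and (A6) proves the first equality of the theorem.

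By (A1) and (A5), the estimator with these fixed weights has maximum risk at most $\{\rho^*(h)+\eta+o(1)\}/K$. Together with Proposition 1, this proves the second equality.

*Several groups.* The limit of $\hat C$ is block diagonal with blocks $C^{(t)}/p_t$, and $1/\rho^*=\sum_tp_t/\rho_t^*$. Use the weights above within group $t$, scaled to have total $p_t\rho^*/\rho_t^*$. The resulting limit is arbitrarily close to $\rho^*$. The Jensen bound in Proposition 1 gives the matching lower bound. ∎

### Proofs of Corollaries 1 and 2

The first statement of Corollary 1 is (A7) with $\psi=\psi_m$. If $m\ge1/d(h)$, then $m\ge m_0$ and $h_m\le h$. The polynomial in the proof of Theorem 1 then satisfies $\varphi(x)\le hx$ on $[0,1]$, so $\rho_m(h)\le mh$. This gives the second statement.

If the support contains two positive points, equality in (A7) for $\psi_m$ requires $h=h_m$. The affine function $\rho_m-\rho_{m+1}$ is thus positive at $h_{m+1}$ and negative at $h_m$, which gives $\tau_m$.

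For merging, take $m=K$ in Theorem 1. As $K\to\infty$, $\psi_K\to1/\int r\,d\nu$ uniformly on the support and $(K-1)v_K\to0$. The limit of $K\mathcal R$ is therefore $\int(hr^2+\sigma^2r)\,d\nu/(\int r\,d\nu)^2$, as used in the text.

For Corollary 2, the moment conditions in Assumption 1 follow from the singular value bounds in the proof of Corollary 3 below. Let $a(\omega)=\int r/(r+\omega)\,d\nu$. The equation of Marchenko and Pastur (1967) reads
$$\omega=(1-a)(1-ca)/(ca). \tag{A8}$$
Setting $a=1/m$ gives $h_m$. Differentiating (A8) gives
$$\int\frac{r\,d\nu}{(r+\omega_m)^2}=\frac c{m^2-c},\qquad m^2\int\frac{r^2\,d\nu}{(r+\omega_m)^2}=m-\frac{m^2c\,\omega_m}{m^2-c}=1+\frac{c(m-1)^2}{m^2-c}.$$
These identities give $v_m$ and $\rho_m$, and solving $\rho_m=\rho_{m+1}$ gives $\tau_m$. Substituting (A8) with $\omega=\sigma^2/h$ and $a=d(h)$ gives the ratio $\rho_m/\rho^*$ for $h>0$, and the case $h=0$ follows by continuity. For $m=1$ and $c<1$, the inverse Wishart mean gives $K\mathcal R=h+\sigma^2P/(n-P-1)$ directly. ∎

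### Proof of Theorem 3

The equality in the theorem is the Gauss–Markov identity, applied given the designs. Rescale so that $\sigma^2=1$ and $\Omega=G=I$. It suffices to prove the inequality for the Euclidean norm, since changing the norm costs at most the factor $\chi$.

*The contribution of one study.* Let $S=\{1,\dots,m\}$, and set
$$V_k=I+X_kX_k^T,\qquad \tilde X_k=V_k^{-1/2}X_k,\qquad \eta_1=V_1^{-1/2}(X_1\gamma_1+\epsilon_1).$$
Then $H_k=\tilde X_k^T\tilde X_k\preceq I$, and $\eta_1$ has identity covariance given the designs. Let
$$Q=\Big(\sum_{k=2}^mX_k^TX_k\Big)^{-1},\qquad b=\max(\|Q\|,\|Q^{-1}\|)\ge1,\qquad \Delta=\tilde X_1(Q-I)\tilde X_1^T .$$
We have $EQ=I$. Also $I+\Delta=(I-\tilde X_1\tilde X_1^T)+\tilde X_1Q\tilde X_1^T\succeq I/b$.

By the Woodbury identity, study 1 contributes $\Lambda\eta_1$ to $\hat\beta_S-\beta$, where $\Lambda=Q\tilde X_1^T(I+\Delta)^{-1}$. Therefore
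$$E[\Lambda\mid X_1]=\tilde X_1^T-F,\qquad F=E[Q\tilde X_1^T\Delta(I+\Delta)^{-1}\mid X_1].$$
Since $b$ is independent of $X_1$, the Cauchy–Schwarz inequality gives $E\|F\|_F^2\le\kappa E\|\Delta\|_F^2$.

*The size of $\Delta$.* Define $Q'$ and $b'$ like $Q$ and $b$, but omit study 2. The Woodbury identity gives
$$0\preceq Q'-Q=Q'\tilde X_2^T\{I+\tilde X_2(Q'-I)\tilde X_2^T\}^{-1}\tilde X_2Q'\preceq b'Q'H_2Q' .$$
Given $X_1$, the matrix $\Delta$ is a centered function of $m-1$ independent studies. The inequality of Efron and Stein (1981), applied entrywise, gives
$$E\|\Delta\|_F^2\le(m-1)E\|\tilde X_1(Q'-Q)\tilde X_1^T\|_F^2\le mE\big[b'^2\,{\rm tr}\{(H_1Q'H_2Q')^2\}\big]\le\frac{\kappa\mu P}m .$$
The last step uses the independence of $Q'$ from $(H_1,H_2)$. Hence
$$\varepsilon^2:=\frac mPE\|F\|_F^2\le\kappa^2\mu\le1 .$$

*Comparison of risks.* Let $t^2=(m/P)E\,{\rm tr}(H_1)$. We have $\Lambda\tilde X_1=B_m^{-1}X_1^TX_1$, whose mean is $I/m$ by symmetry. Taking traces,
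$$t^2-1=\frac mPE\,{\rm tr}(F\tilde X_1)\le\varepsilon t .$$
Thus $t\le(1+\sqrt5)/2$, so $t^4<7$. Moreover,
$$\frac mPE\|\tilde X_1^T-F\|_F^2=2-t^2+\varepsilon^2,\qquad E\|\hat\beta_S-\beta\|^2=mE\|\Lambda\|_F^2\le\kappa t^2P .$$

In the Hoeffding decomposition of $\hat\beta_{(m)}$, the first-order term has total variance $(m^2/K)E\|\tilde X_1^T-F\|_F^2$. The higher-order terms contribute at most $(m/K)^2E\|\hat\beta_S-\beta\|^2$, because $\binom mj/\binom Kj\le(m/K)^2$ for $j\ge2$. Hence
$$E\|\hat\beta_{(m)}-\beta\|^2\le\frac{mP}K\Big(2-t^2+\varepsilon^2+\frac{\kappa t^2m}K\Big).$$
By Jensen's inequality,
$$E\|\hat\beta_{mix}(G)-\beta\|^2=E\,{\rm tr}\Big\{\Big(\sum_kH_k\Big)^{-1}\Big\}\ge\frac{mP}{Kt^2}.$$
The ratio of the two risks is at most
$$t^2(2+\varepsilon^2-t^2)+\frac{\kappa t^4m}K\le\Big(1+\frac{\varepsilon^2}2\Big)^2+\frac{7\kappa m}K\le1+2\kappa^2\mu+\frac{7\kappa m}K. \qquad ∎$$

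### Proof of Corollary 3

Constants depend only on $L$. We first bound $\kappa$ by a standard net argument. Condition on the latent variables and stack $j\in\{m-2,m-1\}$ of the matrices $U_k$ into $U\in\mathbb R^{N\times P}$. Then $N\ge(1+1/L)P$, and $N$ is comparable to $mn$.

For a unit vector $u$, independence gives $E\exp(\|Uu\|^2/L^2)\le2^N$ and
$$\Pr(\|Uu\|\le t\sqrt N)\le e^NE\exp(-\|Uu\|^2/t^2)\le(Ct)^N .$$
A $1/2$-net of the sphere gives $\Pr(\|U\|>s\sqrt N)\le e^{-Ns^2/C}$ for $s\ge C$. Next take $s=t^{-1/(2L)}$ and a $(t/s)$-net, which has at most $(3s/t)^P$ points. For small $t$, the smallest singular value satisfies
$$\Pr\{s_{\min}(U)\le t\sqrt N\}\le(Ct^{1/(2L+2)})^N+\exp(-Nt^{-1/L}/C).$$

Since $L^{-2}U^TU\preceq B_j\preceq L^2U^TU$, any fixed moment of the norms of $B_j/(mn)$ and its inverse is bounded once $P$ is large. Together with $\Omega\succeq(EB_{m-1})^{-1}$, this shows that the eigenvalues of $mn\Omega$ lie in $[1/C,C]$. It follows that $\kappa$ and $\chi$ are bounded.

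To bound $\mu$, multiply the designs by $\Omega^{1/2}$. Given the latent variable, the rows $z_i$ of $U_1\Omega^{1/2}$ satisfy $E(u^Tz_i)^4\le C\|u\|^4/(mn)^2$. For $\|A\|\le1$, the matrix $D=AH_2A^T$ satisfies $0\preceq D\preceq I$ and ${\rm tr}(D)\le Ln$. Since $H_1\preceq L^2\sum_iz_iz_i^T$,
$$E[{\rm tr}\{(H_1D)^2\}\mid D]\le L^4E\Big[\sum_{i,i'}(z_i^TDz_{i'})^2\,\Big|\,D\Big]\le C\,\frac{n\,{\rm tr}(D)^2+n^2\,{\rm tr}(D^2)}{(mn)^2}\le\frac{C\,{\rm tr}(D)}{m^2}.$$
Finally, $E\,{\rm tr}(D)\le E\,{\rm tr}(H_2)\le CP/m$, so $\mu\le C/m$. Theorem 3 applies for $m$ larger than a constant and gives the result. ∎
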